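# Proof-of-Learning with Tight Work Security from LWE and Delayed Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Proof-of-Learning (PoL) aims to secure a blockchain with computation that trains models. Its incentive analyses assume that training steps are expensive, which can fail when the prover chooses the task or steers the run. For matrix multiplication, the main cost of training, the leading low-overhead proof of useful work rests on a conjecture made for that scheme.

We give a mechanism whose hardness reduces, with no loss in the leading constant, to the worst-case cost of the useful computation itself. Miners multiply $n\times n$ matrices of their own choice modulo a $b$-bit integer, where $b$ is a small power of $n$. Every mining strategy yields an algorithm for arbitrary such products at essentially the strategy's cost per lottery attempt. Honest miners recover their exact products, with relative overhead $n^{-\Omega(1)}$ if their multiplication algorithm has exponent above 2. We assume Learning with Errors (LWE) with subexponential modulus, random oracles with a lower-order price per call, and one honest member in a committee that posts short keys each round and opens them after a deadline. For training dominated by such products, we obtain a PoL that certifies both the exact model and the work, even if the prover controls the task.

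We also show why the delay matters. Under LWE, if miners learn their products immediately, then the useful fraction of their work and the fraction certified by a straight-line reduction sum to at most 1, up to lower-order terms. With the delay, both fractions approach 1 if the honest algorithm is asymptotically optimal and has exponent above 2.

**Keywords:** blockchain, proof of useful work, decentralized AI, fine-grained cryptography

## 1 Introduction

Proof-of-Work makes influence over a ledger cost computation, and then discards the result. Dwork and Naor [7] already asked whether that computation could serve a second purpose. Model training is a natural candidate for such a Proof-of-Useful-Work (PoUW). Zhao et al. [23] identify three requirements for the resulting Proof-of-Learning, and describe them as a trilemma:

1. **Security.** Cheating provably fails or does not pay.
2. **Efficiency.** Almost all the computation is useful.
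3. **Controllable difficulty.** The protocol determines how much work a certificate takes.

They relax the first requirement to incentive security and meet it with designated random seeds and spot checks. They also ask for *frontend security*, meaning security when the problem provider is untrusted.

Their analysis postulates that every correctly computed stage has the same cost, whatever happened earlier. A prover can violate this. In a bias-free ReLU network with at least two layers, zero weights have zero gradient on every batch. Consider a prover who jumps to zero in the first of $T$ stages. She escapes the $\alpha$ spot checks of their basic mechanism with probability $1-\alpha/T$ and never computes a gradient. A colluding provider can simply start her at zero. Screening for easy inputs is no general remedy, since matrices that look random can have trapdoors for fast multiplication [4, 21].

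The cost of the work therefore has to be enforced by the protocol.

> **The work-security problem.** Can a protocol make every task as expensive as the hardest one, while adding almost nothing to the cost of the hardest one?

We answer this for matrix products over a large modulus. As in [23], a committee takes part in the protocol. We need one of its members to keep a short secret until the end of the round. Our contributions are as follows.

1. **A tight PoUW (Theorem 2).** Assume LWE, priced random oracles and one honest key holder. Then every mining strategy can be turned into a worst-case multiplication algorithm with essentially the same amortized cost. Conversely, every multiplication algorithm can be used to mine on arbitrary inputs. The overhead is additive, and is of lower order if the algorithm's exponent exceeds 2. The key holders' work is independent of the amount of mining.

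2. **A PoL for untrusted problem providers (Theorem 3).** For training dominated by these products, an accepted model is exactly correct except with negligible probability. Under the same assumptions, acceptance with probability $\xi$ requires essentially a $\xi$ fraction of the worst-case cost of the products. This holds even for a prover who chose the task and solved it beforehand. No stake is needed.

3. **A barrier without delay (Theorem 1).** Under LWE, consider a scheme in which miners obtain their products immediately. A straight-line reduction to the useful problem cannot prove it substantially better than doing useful work and useless work separately.

The results are asymptotic. Section 7 discusses their limits.

## 2 Background and Related Work

### 2.1 PoL in the Literature

Jia et al. [11] introduced verification of training by replaying checkpoints. Zhang et al. [22] and Fang et al. [8] forged such proofs at low cost. Zhao et al. [23] responded with exact replay and incentive security, and Cao et al. [5] developed their design into a blockchain. Replay tests whether a step is correct. It does not show that the step was expensive.

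### 2.2 PoUW with Untrusted Problem Providers

Ball et al. [1, 2] build proofs of work from worst-case fine-grained conjectures. Their prover pays a polylogarithmic factor more than the useful task requires.

The closest work is that of Komargodski, Schen and Weinstein [12]. They note that hashing $(A+D)(B+D')$ for uniform masks $D,D'$ gives a proof of work, but that removing the masks costs two more products. They therefore use low-rank masks and hash the transcript of a block multiplication. The cost is $1+o(1)$ times that of schoolbook multiplication, and security rests on a new conjecture about these transcripts.

They ask for a scheme with a better assumption. They also ask whether trapdoored matrices have any bearing on PoUW, given that a miner working locally leaves no place to hide a trapdoor. We answer both questions in a model with one additional resource, the delayed opening. Theorem 1 gives a reason for changing the model. Pass [15] studies the economics of PoUW, which we leave aside.

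| Scheme | Honest cost | Source of hardness | Trusted parties |
|---|---|---|---|
| [1, 2] | Polylogarithmic factor | Worst-case fine-grained conjectures | None |
| [23] | Factor $1+o(1)$ | Postulated cost per stage | Verifier committee |
| [12] | Factor $1+o(1)$ over schoolbook | Transcript conjecture | None |
| This paper | Factor $1+o(1)$ over any algorithm of exponent above 2 | LWE and the worst-case cost of the same product | One honest key holder |

*Table 1: Comparison of useful-work mechanisms.*

### 2.3 Techniques from Cryptography

Vaikuntanathan and Zamir [21] and Braverman and Newman [4] construct pseudorandom matrices with multiplication trapdoors. They use them for blinding, in delegation and in worst-case to average-case reductions. Our Lemma 2 follows this idea. In those works the holder of the secret generates each mask. In our mechanism anyone can derive arbitrarily many masks from one short public key.

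That key has the form of a Gentry–Sahai–Waters encryption of zero [10]. Switching it to another mode in the proof follows the method of lossy functions [17]. Hiding from a worker which instance she is solving is familiar from delegation [6]. Our barrier is a meta-reduction in the tradition of [3].

## 3 Preliminaries

### 3.1 Modeling of Computation

Call $\tau\in(2,3]$ *admissible* if $n\times n$ integer matrices with $O(\log n)$-bit entries can be multiplied deterministically in time $n^{\tau+o(1)}$. Every $\tau$ in this interval that is at least the matrix multiplication exponent $\omega$ is admissible. Examples are $3$, $\log_2 7$ and, by [14], $9/4$.

Fix an admissible $\tau$, a constant $\delta\in(0,1)$ and an integer $a>3/(\tau-2)$. In particular $a\ge4$. For security parameter $\lambda$, choose a modulus $q$ and dimensions with

$$n=\lambda^a,\qquad k=\lambda^2,\qquad b=\lceil\log_2q\rceil=\Theta(\lambda^\delta).$$

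A *pair* consists of two matrices in $\mathbb Z_q^{n\times n}$.

Algorithms are randomized polynomial-time programs on a fixed RAM with $\lceil\log^2n\rceil$-bit words. They start from an arbitrary state of polynomial size, called the advice, which models precomputation. Costs add: running a program as a subroutine from its initial state costs its running time. We ignore negligible sampling errors, and all asymptotic inequalities are for sufficiently large $\lambda$.

**Definition 1 (Multiplier).** A *multiplier of cost $M$* has a polynomial batch size $N$. Given any $N$ pairs, it runs in expected time at most $NM$ and returns all their products, except with negligible probability. A function $M_*>0$ is a *lower bound* if every multiplier has cost at least $M_*$ for all large $\lambda$.

This worst-case notion allows both precomputation and amortization.

### 3.2 Modeling of ML Training Tasks

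If $q$ is a product of distinct $\Theta(\log n)$-bit primes, one product over $\mathbb Z_q$ is a batch of $\Theta(b/\log n)$ independent products, one modulo each prime. For large enough primes these are exact fixed-point products. They may come from different attention heads, experts or models.

**Definition 2 (Training task).** A *$(d,N)$-task* is a deterministic program, including its data and seeds, with $d$ layers. In each layer it forms $N$ pairs from its input and the earlier products, and then obtains their products. At the end it outputs a model. Both $d$ and $N$ are polynomial, and all work other than the products takes time $O(dN\,bn^2\lambda)$.

The last condition leaves room for entrywise operations such as activations, rounding and optimizer updates. We assume nothing about the loss or the data. As in [12], overhead is measured against the worst-case cost of the products.

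### 3.3 Keys and Masks

**Assumption (LWE [18]).** There is a distribution $\chi$ on the integers in $[-\lambda,\lambda]$, samplable in time $O(\lambda)$, with the following property. For uniform $P\in\mathbb Z_q^{k\times\lambda}$, uniform $v\in\mathbb Z_q^\lambda$ and $e\sim\chi^k$, no algorithm distinguishes $(P,Pv+e)$ from uniform with non-negligible advantage.

This is standard LWE with subexponential modulus. For Gaussian noise of width $2\sqrt\lambda$, it follows from the non-uniform quantum hardness of approximating lattice problems within $2^{O(\lambda^\delta)}$ [16].

A *key* is a matrix $G\in\mathbb Z_q^{k\times kb}$. An *opening* of $G$ is a decomposition

$$G=PC+E,\qquad P\in\mathbb Z_q^{k\times\lambda},\quad C\in\mathbb Z_q^{\lambda\times kb},$$

in which $E$ has integer entries in $[-\lambda,\lambda]$. An honest key has uniform $P,C$ and entries of $E$ drawn independently from $\chi$. It is pseudorandom, by a hybrid argument over its columns.

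For $V\in\mathbb Z_q^{n\times n}$, let $\operatorname{bits}(V)\in\{0,1\}^{nb\times n}$ replace each entry by the column of its binary digits. Define

$$\operatorname{mask}(G,V)=(I_{n/k}\otimes G)\operatorname{bits}(V).$$

With $\Gamma=I_k\otimes(1,2,\dots,2^{b-1})$, we have

$$\operatorname{mask}(G+\Gamma,V)=\operatorname{mask}(G,V)+V.\tag{1}$$

**Definition 3 (Removable matrix).** A matrix $D\in\mathbb Z_q^{n\times n}$ is *removable with description $(P,S,F)$* if

$$D=(I_{n/k}\otimes P)S+F,$$

where $P\in\mathbb Z_q^{k\times\lambda}$, $S\in\mathbb Z_q^{(n/\lambda)\times n}$, and $F$ has integer entries in $[-n,n]$.

An opening of $G$ gives a description of every $\operatorname{mask}(G,V)$. Take $S=(I\otimes C)\operatorname{bits}(V)$ and $F=(I\otimes E)\operatorname{bits}(V)$. The entries of $F$ have magnitude at most $kb\lambda\le n$.

A *blind* is a removable matrix with uniform $P,S$ and entries of $F$ drawn independently from $\chi$. Blinds are also pseudorandom, by a hybrid argument over column segments of length $k$.

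To *test* a claim $Z=XY$, we compare $Zr$ with $X(Yr)$ for $\lambda$ fresh random vectors $r\in\{0,1\}^n$ [9]. A true claim always passes. A false claim passes with probability at most $2^{-\lambda}$, over any ring.

**Lemma 1 (Cheap operations).** *There is a constant $c>0$ such that each of the following takes time $O(\Delta)$, where $\Delta=bn^{\tau-2c}\ge bn^2\lambda^3$:*

1. *sampling a key or a blind, checking an opening, computing a mask, or computing its description from an opening;*
2. *testing a product;*
3. *computing $DY$ from a description of a removable $D$ and an arbitrary $Y\in\mathbb Z_q^{n\times n}$.*

The proof is in Appendix A.1. For item 3, the first summand of $D$ has low rank. The second is dense but has short entries, so $FY$ amounts to $b$ small-integer products with a common left factor. These are cheaper together than separately.

Masks are removed by the identity

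$$AB=XY-DY-(D'A^{\mathsf T})^{\mathsf T}\qquad\text{when }X=A+D,\quad Y=B+D'^{\mathsf T}.\tag{2}$$

### 3.4 Threat Model

Time is divided into rounds. Each round has a constant number $m$ of key holders, at least one of whom is honest. The adversary controls the other key holders, all problem providers and any number of mining identities. Only submissions posted before the round's deadline count. Verifiers run their tests honestly.

Each round has fresh random oracles, available during that round. This models a hash function salted with unpredictable chain data. An oracle call has price

$$\kappa=bn^{\tau-c}=n^c\Delta.$$

A party's *cost* is its running time plus the prices it pays. Thus the hash is deliberately slow, but polynomially cheaper than a product of cost $bn^\tau$. The price need not be accurate: the security proof only uses that it exceeds a large constant times $\Delta$.

## 4 Basic Mechanism for Trusted Problem Providers

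If a task is known to be hard, it suffices to check that its result is correct. For this we use the standard method of testing the products, as in Slalom [19].

**Generation of the certificate.** The prover posts all $dN$ products and the model.

**Verification.** The verifier runs the task, substituting the posted products and testing each one. She accepts if all tests pass and the resulting model is the posted one.

Verification takes time $O(dN\Delta)$. To have a wrong model accepted, the prover must get her first wrong product past its test. This has probability at most $2^{-\lambda}$.

The basic mechanism certifies no work, since the products may be trivial or known in advance.

## 5 Full Mechanism for Untrusted Problem Providers

### 5.1 The Two-for-One Barrier

A natural plan is to randomize the task with a public seed, and then prove hardness by embedding a hard instance in that seed. This plan meets an obstacle.

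> **Two for one.** An efficient honest miner solves her own instance for about the price of one product. A tight reduction extracts another product from the same run. Together they compute two products for the price of one.

To make this precise, call a PoUW scheme for products over $\mathbb Z_q$ *immediate* if its honest miner obtains her products during the security game, except with negligible probability. The scheme may use a trusted setup and arbitrary oracles. Suppose the miner processes batches of $k_0$ pairs at cost at most $h$ per pair, and may process any number of batches. We call the work on one pair an *attempt*. In [1, 12, 23], too, the prover holds the useful result as soon as she finishes working.

Let $K$ be a polynomially bounded multiple of $k_0$. The *cautious miner* $\mathcal A_K$ makes $K$ honest attempts on uniformly random pairs. She tests the products after each batch. She halts if a test fails or if the honest procedure would exceed its budget $k_0h$. In the real game she performs as well as an honest miner, up to a negligible difference. A black-box proof of security against miners making $K$ attempts must therefore cover her.

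A *straight-line reduction* runs copies of a miner with fresh private coins. It supplies their inputs and answers their oracle calls, but cannot rewind them. It has *rate $(L,\rho)$* on $\mathcal A_K$ if:

- together with $\mathcal A_K$, it forms a multiplier for some number $N$ of pairs;
- it starts at most $LN/K$ copies in expectation; and
- its own expected time is at most $\rho N$ plus the expected price of the calls it answers.

At this rate, a cost of $x$ per attempt translates into a multiplier of cost $Lx+\rho$. Given a lower bound $M_*$, the reduction thus certifies $x\ge(M_*-\rho)/L$. Define the *useful fraction* and the *certified fraction* by

$$u=\frac{M_*}{h},\qquad\sigma=\frac{M_*-\rho}{Lh}.$$

**Theorem 1 (Two-for-one barrier).** *Assume LWE, and let $M_*\le h$ be a lower bound. For every immediate scheme and every straight-line reduction of rate $(L,\rho)$ on $\mathcal A_K$,*

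$$u+\sigma\le1+\frac{k_0}{K}+O\!\left(\Big(1+\frac1L\Big)\frac{\Delta}{h}\right).$$

*In particular, $u+\sigma\le1+o(1)$ if $k_0=o(K)$, $\Delta=o(h)$ and $L=\Omega(1)$.*

The proof is in Appendix A.3. With an optimal multiplier, the trivial scheme already approaches this bound. It computes the useful product and then $j$ unrelated random products, giving $u\approx1/(j+1)$ and $\sigma\approx j/(j+1)$. The theorem does not refute the conjecture of [12], and it does not cover rewinding reductions.

### 5.2 The Delayed-Key Protocol

We avoid the barrier by postponing the moment when the miner can check that her work was useful.

Let $p\in(0,1]$ be the difficulty parameter. The oracle $H_1$ returns $2m$ uniform matrices in $\mathbb Z_q^{n\times n}$. The oracle $H_2$ returns a bit equal to 1 with probability $p$.

**Algorithm 1: One round.**

1. Each key holder $j$ samples and posts a key $G_j$. Write $\mathbf G=(G_1,\dots,G_m)$.
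2. Miners post tickets until the deadline, and verifiers check them.
3. After the deadline, each key holder posts her opening.

**Algorithm 2: A miner's attempt on a pair $(A,B)$.**

1. Form the *job* $J=(\mathbf G,\mathrm{tag},A,B)$. The $O(\lambda)$-bit tag holds the miner's identity, a block digest and a fresh random nonce.
2. Obtain $(V_j,V'_j)_{j\le m}=H_1(J)$.
3. Set $D=\sum_j\operatorname{mask}(G_j,V_j)$ and $D'=\sum_j\operatorname{mask}(G_j,V'_j)$.
4. Set $X_J=A+D$ and $Y_J=B+D'^{\mathsf T}$. Compute $Z=X_JY_J$ with any multiplier, batching attempts as needed.
5. If $H_2(J,Z)=1$, post the *ticket* $(J,Z)$.
6. After the openings, recover $AB$ by (2), treating each summand of $D$ and $D'$ separately.

**Algorithm 3: Verification of a ticket $(J,Z)$.**

1. Check that the ticket is on time, that $J$ contains this round's keys, and that no ticket for $J$ has been accepted.
2. Check that $H_2(J,Z)=1$.
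3. Recompute $X_J,Y_J$ and test $Z=X_JY_J$.

A ticket is *valid* if it is on time, contains the round's keys, and satisfies $H_2(J,Z)=1$ and $Z=X_JY_J$.

Identity (1) explains the security. Under an honest key $G$, the miner is computing her own product in disguise. Under $G+\Gamma$, she is computing a uniformly random product in disguise, whatever her input. She cannot distinguish the two keys before the opening, and by then her tickets are fixed.

## 6 Theoretical Security Analysis

### 6.1 Work Security

In the one-round game, a miner receives the honest key, chooses the other keys, calls the oracles and posts tickets. Posting a ticket counts as a call to $H_2$ on it, unless that call was already made. A job is *live* if it contains the honest key in the honest holder's position.

We also let the miner *observe* other people's work. For the price of one call, she names a live job $J$ on which no call has been made. She receives $X_JY_J$ and may fix the value of $H_2(J,X_JY_J)$. Observed jobs carry other people's tags, so their tickets do not count as hers.

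Write $s$ for her expected cost and $w$ for her expected number of distinct valid tickets. Since an honest attempt wins with probability $p$, her effective cost per attempt is $ps/w$.

**Theorem 2 (Main Theorem).** *Assume LWE and the model of Section 3. Algorithms 1–3 have the following properties.*

1. ***Usefulness.*** *With any multiplier of cost $M$, an honest attempt on any pair has amortized expected cost at most $M+3\kappa$. Up to negligible error, it gives a valid ticket with probability $p$, and gives the exact product once all keys are opened.*
2. ***Cheap verification.*** *Checking a ticket costs at most $3\kappa$, and an invalid ticket passes with probability at most $2^{-\lambda}$. Each key holder works for time $O(\lambda^7)$ per round.*
3. ***Tight hardness.*** *For every miner with $w\ge1/\operatorname{poly}(\lambda)$, there is a multiplier of cost at most*
$$\frac{p\,(s+\kappa)}{w}.$$
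*If the condition on $w$ holds only for some values of $\lambda$, the conclusion holds for all large such values.*

The proof is in Appendix A.4. Its reduction is straight-line. The theorem assumes no lower bound for matrix multiplication. It says that any shortcut in mining, whether from easy inputs, precomputation, batching or selection among jobs, is an equally good shortcut for multiplying arbitrary matrices. Honest miners can adopt that shortcut, possibly with a polynomially larger batch.

Theorems 1 and 2 both use the following lemma. A *collector* is an algorithm that can request independent uniform pairs, and outputs at most one proposed product for each. It may choose which pairs to answer.

**Lemma 2 (From selected instances to all instances).** *Assume LWE. Suppose a collector has expected time $t$, makes $\nu$ requests in expectation, and gives $\mu\ge1/\operatorname{poly}(\lambda)$ correct products in expectation. Then there is a multiplier of cost at most*

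$$\frac{t+O(\Delta)(\nu+1)}{\mu}.$$

The proof is in Appendix A.2.

### 6.2 The Miner's Incentive Security

**Corollary 1.** *Under the assumptions of Theorem 2, let $M_*$ be a lower bound. Over a polynomial number $d$ of rounds, a miner of total expected cost $s$ obtains in expectation at most*

$$\frac{p\,(s+d\kappa)}{M_*}+\operatorname{negl}(\lambda)$$

*valid tickets.*

The proof is in Appendix A.5. To read these bounds as ratios, suppose the honest multiplier satisfies

$$M\ge bn^{\tau-o(1)}\qquad\text{and}\qquad M\le(1+\varepsilon)M_*\tag{3}$$

for a bounded $\varepsilon\ge0$. The first condition makes the relative overhead at most $n^{-c+o(1)}$. With the second, no strategy earns more than $1+\varepsilon+o(1)$ times the honest reward for the same cost, apart from the value of $o(1)$ attempts per round. Some condition of the second kind is necessary, because a faster multiplier is also a faster miner.

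When $\varepsilon=o(1)$, the useful and certified fractions both tend to 1. Their sum is twice what Theorem 1 permits for immediate schemes.

### 6.3 Proof-of-Learning

To certify a $(d,N)$-task, set $p=1$ and use one round per layer. Before the deadline, the prover posts tickets for $N$ distinct jobs carrying her identity and that layer's pairs. After the opening, she posts the $N$ products. The verifier checks the tickets and runs the basic mechanism of Section 4.

**Theorem 3.** *Assume LWE and the model of Section 3. Let the honest prover use a multiplier of cost $M$ whose batch size divides $N$, and let $M_*$ be a lower bound.*

1. ***Security.*** *A wrong model is accepted with probability at most $2^{-\lambda}$.*
2. ***Efficiency.*** *If all keys are opened, the honest prover is accepted except with negligible probability, at expected cost at most $dN(M+3\kappa)$. Verification costs at most $3\kappa dN$.*
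3. ***Controllable difficulty.*** *A prover accepted with probability $\xi$ has expected cost at least*
$$\xi\,dNM_*-d\kappa-\operatorname{negl}(\lambda),$$
*even if she chose the task and knows its entire training trajectory in advance.*
4. ***Incentives without stake.*** *Suppose all keys are opened, and utility is a polynomially bounded reward $R\ge dNM_*$ on acceptance, minus cost. Then no deviation gains more than $dN(M-M_*+4\kappa)$.*

The proof is in Appendix A.6. Under (3), the total overhead vanishes, and the gain from any deviation is at most an $\varepsilon+o(1)$ fraction of the training cost $dNM$. In this model and for these tasks, the three requirements of the trilemma therefore hold together, with correctness guaranteed against malicious provers as well as rational ones.

## 7 Discussion

The delayed key replaces a postulate about the cost of training by a reduction to worst-case matrix multiplication. The following limits remain.

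**Deadlines and openings.** Once a round's keys are open, tickets for that round are cheap to produce. The tickets prove work only to parties who know they were posted on time, so we do not obtain Nakamoto consensus without checkpoints. A key holder who refuses to open is publicly identifiable and cannot create tickets by doing so. She does, however, prevent that round's products from being recovered.

**Parameters.** The modulus has $n^{\Theta(1)}$ bits, and mask removal uses fast rectangular multiplication. We make no claim of practical speed. If $\omega=2$, the theorems still hold with additive overhead $bn^{2+\eta}$ for any fixed $\eta>0$. That overhead would no longer be of lower order than an optimal product.

**Training.** Theorem 3 uses one round per sequential layer and communicates every product, which is much more communication than in [23]. Its incentive guarantee is approximate, and it does not address the incentives of verifiers.

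The main open question is whether a publicly sampled time-lock can replace the key holders. By Theorem 1, a solution with a tight straight-line proof would still have to withhold the useful result until the work has been submitted.

## Appendix A: Omitted Proofs

We repeatedly use one consequence of computational indistinguishability. If a statistic is polynomially bounded and efficiently computable, then its expectations in two indistinguishable experiments differ negligibly. Running times, numbers of calls and numbers of correct products are such statistics.

### A.1 Proof of Lemma 1

We show that every operation takes time $bn^{\tau-\Omega(1)}$. The lemma then follows for a small enough $c$.

**Items 1 and 2.** An operation in $\mathbb Z_q$ takes time $b^{1+o(1)}$. The numbers of such operations are:

- $O(k^2b\lambda)=O(\lambda^5b)$ to generate a key or check an opening;
- $O(n^2kb)$ to compute a mask or its description;
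- $O(n^2\lambda)$ to generate a blind or run a test.

Since $\delta<1$ and $a\ge4$, each takes time $O(bn^2\lambda^3)$, including sampling. This equals $O(bn^{2+3/a})$, and $2+3/a<\tau$.

**Item 3, low-rank part.** Write $DY=(I\otimes P)(SY)+FY$. Lift $S$ and $Y$ to integers in $[0,q)$. The entries of $SY$ are less than $nq^2$, so they are determined by their residues modulo $O(b)$ primes of $O(\log n)$ bits. Conversion to and from residues takes time $n^2b^{2+o(1)}$.

For each prime, $SY$ splits into $\lambda^2$ square products of dimension $n/\lambda$. Over all primes, these take time

$$O(b\lambda^2)(n/\lambda)^{\tau+o(1)}=bn^{\tau-(\tau-2)/a+o(1)}.$$

Multiplication by $I\otimes P$ takes a further $O(n^2\lambda)$ ring operations.

**Item 3, short part.** Write $Y=\sum_{i<b}2^iY_i$ with binary matrices $Y_i$. It suffices to compute the integer product

$$F\,[\,Y_0\mid\cdots\mid Y_{b-1}\,],\tag{4}$$

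since recombination takes time $n^2b^{2+o(1)}$.

Let $\omega(1,1,y)$ be the exponent, over $\mathbb Q$, of multiplying a $z\times z$ matrix by a $z\times z^y$ matrix. Lotti and Romani [13] proved that $\omega(1,1,y)-y\to1$ as $y\to\infty$. See [20] for recent quantitative bounds.

Put $\theta=(\tau-2)/2$, and fix an integer $x\ge1$ with $\omega(1,1,x+1)<x+2+\theta$. Recursing on a fixed bilinear algorithm then multiplies $z\times z$ by $z\times z^{x+1}$ matrices with $O(z^{x+2+\theta})$ operations. Being bilinear, this algorithm also applies to matrices of blocks.

Take $z=\lceil b^{1/x}\rceil$. Cut (4) into square blocks of side $\lceil n/z\rceil$, padding with zeros. This gives a $z\times z$ by $z\times zb$ block product, and $zb\le z^{x+1}$. It therefore needs $O(bz^{2+\theta})$ block operations.

The recursion has depth $O(\log z)$ and fixed rational coefficients. After clearing denominators, all intermediate entries are integers of $O(\log n)$ bits. Each block operation thus takes time at most $(n/z)^{\tau+o(1)}$. The total is

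$$O(bz^{2+\theta})(n/z)^{\tau+o(1)}=bn^{\tau+o(1)}z^{-\theta}=bn^{\tau-\theta\delta/(ax)+o(1)}.\qquad\square$$

### A.2 Proof of Lemma 2

Let $Q$ be a polynomial bound on the collector's number of requests. We construct a multiplier with batch size $N=nQ$.

**Construction.** Keep a list of unsolved input pairs. While at least $Q$ remain, do the following.

1. Run the collector with fresh coins. Answer its $i$-th request with $(A+D,B+D'^{\mathsf T})$, where $(A,B)$ is the $i$-th pair on the list and $D,D'$ are fresh blinds.
2. Unmask each proposed product by (2), and test the result against $(A,B)$.
3. Record the results that pass and remove their pairs from the list.

Also leave the loop if $\lambda\lceil2Q/\mu\rceil$ consecutive runs remove nothing. Finish the remaining pairs by schoolbook multiplication.

The running time is polynomial. An output is wrong only if a false claim passes a test, which has negligible probability.

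**One run.** Fix any state of the list. The blinded pairs are indistinguishable from independent uniform pairs. Hence the collector's expected time, number of requests and number of correct answers are within a negligible $\eta$ of $t$, $\nu$ and $\mu$. A single $\eta$ works for all lists, since the worst list for each $\lambda$ can be given to a distinguisher as advice.

By (2), every correct answer removes a pair. By Lemma 1, the expected time of the whole iteration is at most $t+\eta+O(\Delta)(\nu+1)$.

**All runs.** Let $r$ be the number of runs. Whether a run takes place is determined by the earlier runs, and at most $N$ pairs are removed. Summing conditional expectations gives

$$\mathbb E[r]\,(\mu-\eta)\le N.$$

In the same way, the expected time of the loop is at most

$$\frac{N}{\mu-\eta}\big(t+\eta+O(\Delta)(\nu+1)\big).$$

Each run removes a pair with conditional probability at least $(\mu-\eta)/Q\ge\mu/(2Q)$. The early exit therefore has probability at most $Ne^{-\lambda}$. Otherwise fewer than $Q$ pairs remain, and they take time $Qn^3b^{1+o(1)}=O(N\Delta)$.

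Divide the total by $N$. Since $t,\nu,1/\mu$ are polynomially bounded, dropping $\eta$ changes the result negligibly. Since $\mu\le\nu$, the remaining additive $O(\Delta)$ is absorbed in $O(\Delta)(\nu+1)/\mu$.

The argument applies at every large $\lambda$ where $\mu$ meets a given inverse-polynomial bound. At other values the multiplier can use schoolbook multiplication. $\square$

### A.3 Proof of Theorem 1

We build a collector. It requests $N$ pairs and runs the reduction on them, simulating the copies of $\mathcal A_K$. Whenever a copy would draw a uniform pair, the collector requests one and uses it instead. The reduction cannot read or reuse the copies' coins, so its view has the correct distribution.

The collector outputs the reduction's $N$ answers. It also outputs the products from every batch that passes all its tests.

Let $g$ be the expected number of pairs in batches that pass, and $g'$ the expected number in batches that are started. Each copy starts at most $K$ pairs, and has at most one started batch that does not pass. Therefore

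$$g\le g'\le LN,\qquad g'\le g+\frac{k_0LN}{K}.$$

The copies' costs include the prices of their calls. Those prices cover the reduction's time beyond $\rho N$. The collector thus has

$$t\le\rho N+g'h+O(\Delta)(N+g'),\qquad\nu=N+g',\qquad\mu\ge N+g-\operatorname{negl}(\lambda).$$

The multiplier given by Lemma 2 has cost at least $M_*$. Hence

$$M_*(N+g)\le\rho N+\Big(g+\frac{k_0LN}{K}\Big)h+O(\Delta)(1+L)N.$$

Since $h\ge M_*$ and $g\le LN$, rearranging gives

$$(M_*-\rho)N\le LN(h-M_*)+\frac{k_0}{K}LNh+O(\Delta)(1+L)N.$$

Division by $LNh$ proves the theorem. $\square$

### A.4 Proof of Theorem 2

**Parts 1 and 2.** An attempt uses one product, two oracle calls and $O(m)$ operations from Lemma 1. Its cost is $M+2\kappa+O(\Delta)\le M+3\kappa$. The multiplier is correct on all inputs except with negligible probability, and the answer of $H_2$ on a new job is fresh. Any opening gives descriptions of the corresponding masks, even if it comes from a dishonest holder. So (2) recovers $AB$.

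Verification uses two calls, $2m$ masks and one test. A key holder takes time $\lambda^5b^{2+o(1)}=O(\lambda^7)$.

**Part 3.** Number the key holders so that the first is honest. Call a job *solved* if it is live, it is not observed, and the miner calls $H_2(J,X_JY_J)$.

In the real game, let $t_0$ be her expected running time, $\nu_0$ her expected number of priced calls, and $\mu_0$ her expected number of solved jobs. Then $s=t_0+\kappa\nu_0$ and $\mu_0\le\nu_0$.

*Step 1: Tickets require solved jobs.* Each of her valid tickets belongs to a solved job, and each job has at most one valid ticket. Consider the event that a given call to $H_2$ is the first to solve its job. This event is determined by the honest key, $H_1$, the miner's coins and the earlier answers of $H_2$. The new answer is independent of these and equals 1 with probability $p$. Summing over calls gives

$$w\le p\mu_0.\tag{5}$$

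In particular $\mu_0\ge1/\operatorname{poly}(\lambda)$.

*Step 2: Switching the key.* Sample an honest key $G=PC+E$, but publish $G_1=G+\Gamma$. Since $G$ is pseudorandom, both $G$ and $G+\Gamma$ are indistinguishable from uniform.

The game ends before any opening. Given only the published key, one can simulate the game and count solved jobs in polynomial time, using lazy sampling and schoolbook multiplication. So the expected running time, number of calls and number of solved jobs change negligibly.

*Step 3: Embedding pairs.* When a live job $J=(\mathbf G,\mathrm{tag},A,B)$ first appears in any call, define $H_1(J)$ as follows. Take a fresh uniform pair $(U,U')$, sample $V_j,V'_j$ uniformly for $j\ge2$, and set

$$V_1=U-A-\sum_{j\ge2}\operatorname{mask}(G_j,V_j),\qquad V'_1=(U'-B)^{\mathsf T}-\sum_{j\ge2}\operatorname{mask}(G_j,V'_j).$$

Here $G_2,\dots,G_m$ are whichever keys appear in $J$, and they need not have openings. The $2m$ matrices are uniform and independent of the past, so the game's distribution is unchanged. All other oracle answers are sampled lazily.

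By (1),

$$X_J=U+\operatorname{mask}(G,V_1),\qquad Y_J=U'+\operatorname{mask}(G,V'_1)^{\mathsf T}.\tag{6}$$

The simulator knows an opening of $G$, so it has descriptions of both masks in (6). By (2), it can turn $X_JY_J$ into $UU'$ in time $O(\Delta)$.

*Step 4: Simulating observed work.* When a job first appears in an observation, replace its uniform $U$ by a fresh blind. Blinds are pseudorandom, so the three expectations again change negligibly. By (6), $X_J$ is now a sum of two removable matrices with known descriptions. The simulator can therefore compute $X_JY_J$ in time $O(\Delta)$.

*Step 5: The collector.* Run the game of Step 4, obtaining $(U,U')$ by a request for each live, unobserved job. On each call $H_2(J,Z)$ for such a job, test $Z=X_JY_J$. At the first passing test for $J$, unmask $Z$ using (6) and (2), and output the result as the product of $(U,U')$.

Except with negligible probability no false claim passes, and then every solved job gives a correct answer.

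Generating the key takes time $O(\Delta)$. Each call also takes time $O(\Delta)$ to simulate. This includes looking up earlier calls in a trie, since calls have length $O(bn^2)$. Each call causes at most one request. The collector therefore satisfies

$$t\le t_0+O(\Delta)(\nu_0+1),\qquad\nu\le\nu_0+\operatorname{negl}(\lambda),\qquad\mu\ge\mu_0-\operatorname{negl}(\lambda).$$

Apply Lemma 2, absorbing the negligible terms as in its proof. Since $\kappa=n^c\Delta$, the resulting multiplier has cost at most

$$\frac{t_0+O(\Delta)(\nu_0+1)}{\mu_0}\le\frac{t_0+\kappa(\nu_0+1)}{\mu_0}=\frac{s+\kappa}{\mu_0}\le\frac{p\,(s+\kappa)}{w}.$$

The last inequality is (5). $\square$

### A.5 Proof of Corollary 1

First consider one round. Suppose $w-p(s+\kappa)/M_*$ exceeds an inverse polynomial for infinitely many $\lambda$. At all large such values, Theorem 2 gives a multiplier of cost at most $p(s+\kappa)/w<M_*$. This contradicts the definition of $M_*$.

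For several rounds, condition on the miner's state at the start of a round. This state has polynomial size and is independent of the new honest key and oracles, so it can serve as advice. For each $\lambda$, choose the round and state that maximize the conditional value of $w-p(s+\kappa)/M_*$. These choices define a single one-round miner, so the maximum is bounded above by a negligible function. Take expectations over states and sum over the $d$ rounds. $\square$

### A.6 Proof of Theorem 3

**Part 1.** If all posted products are correct, the verifier computes the correct model. Otherwise, consider the first wrong product. Its pair was computed from correct earlier values, and it passes a fresh test with probability at most $2^{-\lambda}$.

**Part 2.** By Appendix A.4 and Definition 2, the prover's expected cost is $dN(M+2\kappa+O(\Delta))$. The verifier's cost is $dN(2\kappa+O(\Delta))$. The honest prover fails only if her multiplier errs.

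**Part 3.** Except with negligible probability, acceptance implies that the prover posted $dN$ distinct valid tickets of her own. If $s$ is her total expected cost, Corollary 1 with $p=1$ gives

$$\xi\,dN\le\frac{s+d\kappa}{M_*}+\operatorname{negl}(\lambda).$$

That corollary allows arbitrary pairs and arbitrary advice, including the task's trajectory. Since $M_*$ is polynomially bounded, rearranging proves the claim.

**Part 4.** By Part 3 and $R\ge dNM_*$, every strategy has expected utility at most

$$\xi(R-dNM_*)+d\kappa+\operatorname{negl}(\lambda)\le R-dNM_*+d\kappa+\operatorname{negl}(\lambda).$$

Honest training has expected utility at least $R-dN(M+2\kappa+O(\Delta))-\operatorname{negl}(\lambda)$. The difference is at most $dN(M-M_*+4\kappa)$. $\square$
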